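# Exact Prediction Loss of Fully Trained Hard Parameter Sharing, Including Tasks with Fewer Samples than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard parameter sharing trains one feature layer for all tasks jointly with one output layer per task. It is most needed when a task has too few samples to be learned alone. In that regime the objective is non-convex and its minimizers can be unbounded. We compute their prediction loss in high-dimensional linear regression, for any fixed number of tasks and width, under covariate shift and model shift, and with only $\varphi>4$ moments. Every task may have fewer samples than features. First, we prove a bias-variance formula that holds for all output layers at once, provided an explicit stability margin is bounded below. Second, we reduce the global minimization to a deterministic problem of fixed dimension. When its minimum is nondegenerate, the error is $p^{-1/2+o(1)}$ in dimension $p$, and this exponent is optimal. Finally, we solve the problem for two tasks with a common covariance. We find a phase in which training the output layers makes the smaller task's loss diverge, although no sample size is near the dimension.

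## 1 Introduction

Many multi-task models follow the design of Caruana (1997), in which all tasks use one feature layer and each keeps its own output layer. This design is called hard parameter sharing (HPS). Whether it helps a given task depends on a balance between added bias and reduced variance. When sample sizes are proportional to the dimension, both effects have constant order, so bounds that lose constant factors cannot decide the question.

Anonymous (2021), cited below as [A21], studied this balance for linear regression. Theorem 3.1 of [A21] gives the variance for two tasks with different sample sizes and covariances, at one fixed choice of output layers. Theorem 2.1 of [A21] treats the global minimizer, but only when all tasks have the same feature matrix, with more rows than columns. For different feature matrices, [A21] leaves the global minimizer open, except for two nearly identical tasks with at least three samples per feature.

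This paper characterizes that minimizer. The main difficulty comes from small tasks. Training can enlarge a small task's output layer until its labels are nearly interpolated, and then the relevant covariance matrix has an unbounded condition number. We will see that this does happen at the optimum, so such output layers must be included in the analysis.

### 1.1 Setup and Main Results

Task $i\in\{1,\dots,t\}$ has features $X_i\in\mathbb R^{n_i\times p}$ and labels $Y_i\in\mathbb R^{n_i}$. The shared layer is $B\in\mathbb R^{p\times r}$ and the output layers are $A=[A_1,\dots,A_t]\in\mathbb R^{r\times t}$. HPS minimizes

$$f(A,B)=\sum_{i=1}^t\|X_iBA_i-Y_i\|^2\tag{1.1}$$

and uses $BA_i$ to predict task $i$.

**Main results.** Theorem 2.2 gives deterministic formulas $h(A)$ for the training loss and $R_i(A)$ for the test error after $B$ is optimized. It holds simultaneously for all $A$ whose stability margin is bounded below, so $A$ may depend on the data. It contains Theorem 3.1 of [A21] as a special case.

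Theorem 3.1 is our main theorem. It shows that the test errors of the global minimizer of $f$ are the values of $R_i$ at the minimizers of $h$. It covers arbitrary covariances when every $n_i/p$ exceeds one, and tasks with fewer samples when the covariate shift is bounded. We derive three consequences.

*Sample efficiency (Example 3.2).* We obtain the exact loss of low-rank tasks when no task has enough samples to be learned alone.

*Sample size ratio (Corollary 3.3).* For two tasks with a common covariance and arbitrary models, the trained output layers are found by minimizing an explicit convex function of one variable.

*Divergence (Example 3.4).* A small task that is orthogonal to a large one has diverging loss exactly when its signal strength reaches an explicit threshold.

**Proof techniques.** We rescale each task by an effective sample size that depends on $A$. After this rescaling, a saddle-point matrix for the least squares problem stays well conditioned even when tasks are nearly interpolated. Its stability is governed by a $t\times t$ matrix, a graph Laplacian plus a diagonal, which we control through its cuts. A sign-pattern count then makes the estimates uniform in $A$.

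### 1.2 Related Work

The closest work is [A21] and its development by Yang et al. (2025). The latter gives two-task asymptotics for the pooled objective, and multi-task asymptotics for a common feature matrix. Liu et al. (2026) prove finite-sample upper bounds for trained output layers, with a common Gaussian feature matrix and $n>p+3$. Cai et al. (2026) determine rates for estimating an exactly shared subspace.

Exact formulas under distribution shift are known for several convex estimators. These include the pooled minimum-norm interpolator (Song et al., 2024) and ridge estimators with task-specific corrections (Ilbert et al., 2024; Kovačević et al., 2026). For one fixed $A$, our equations have the familiar form for independent rows with different covariances (Wagner et al., 2012; Louart, 2021; Kovačević et al., 2026). We do not claim that form as new. Our contributions are its validity over the non-compact family of output layers and the resulting analysis of the global minimizer.

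We take the block linearization, the truncation, and the use of Cauchy's formula from [A21] and Knowles and Yin (2017). The log-determinant potential in Lemma A.1 is a variant of those used for radial isotropic position (Barthe, 1998; Forster, 2002). The link between stable solutions of the Dyson equation and spectral gaps appears in Alt et al. (2020). We transfer such gaps to random matrices with a theorem of Brailovskaya and van Handel (2024), which builds on Bandeira et al. (2023).

**Organization.** Section 2 states the uniform bias-variance formula. Section 3 treats the global minimizer and the examples. Section 4 lists open questions. Sections A, B and C contain the remaining proofs.

**Notations.** An event holds with high probability (w.h.p.) if its probability tends to one as $p\to\infty$. It holds with overwhelming probability if its complement has probability smaller than any power of $1/p$. Constants $c,C>0$ depend only on parameters declared fixed. For a vector $x$ and a set $I$ of tasks, $x(I)=\sum_{i\in I}x_i$. We write $N=\sum_in_i$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

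## 2 A Bias-variance Decomposition for All Output Layers

**Setting.** Fix integers $t>r\ge1$ and constants $\varphi>4$ and $\tau\in(0,1)$. The following holds throughout.

**Assumption 2.1.**

(i) $X_i=Z_i\Sigma_i^{1/2}$ and $Y_i=X_i\beta_i+\sigma_i\xi_i$, where $\Sigma_i\succ0$, $\beta_i$ and $\sigma_i$ are deterministic. All entries of all $Z_i$ and $\xi_i$ are independent, with mean zero, variance one, and $\varphi$-th absolute moment at most $1/\tau$.

(ii) $\tau p\le n_i\le p/\tau$ and $\sum_i\min(n_i,p)\ge(r+\tau)p$.

(iii) $\tau\le\sigma_i\le1/\tau$ and $\|\Sigma_i^{1/2}\beta_i\|\le1/\tau$.

The second condition in (ii) is essentially necessary. If $\sum_i\min(n_i,p)<rp$, the map $B\mapsto(X_iBA_i)_i$ has a kernel for every $A$.

We say that the *shift is bounded* if $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$ for all $i$, for some $\Sigma\succ0$ and a fixed $\kappa\ge1$. We assume this only where stated.

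The prediction loss of task $i$ is $L_i(\beta)=\|\Sigma_i^{1/2}(\beta-\beta_i)\|^2$, and its test error is $L_i(\beta)+\sigma_i^2$. Let

$$g(A)=\min_Bf(A,B),\qquad \hat\Sigma(A)=\sum_iA_iA_i^\top\otimes X_i^\top X_i .$$

When $\hat\Sigma(A)$ is invertible, the minimizer is unique and we denote it by $\hat B(A)$.

**Bias-variance equations.** For $A$ of rank $r$, put $K_i=A_iA_i^\top\otimes\Sigma_i$. The *effective sample sizes* $\nu_i>0$ are defined by

$$\nu_i+\nu_i\operatorname{Tr}[K_iK^{-1}]=n_i\quad(1\le i\le t),\qquad K=\sum_j\nu_jK_j.\tag{2.1}$$

Call $A$ *admissible* if (2.1) has a positive solution, and *generic* if all its $r\times r$ minors are nonzero. By Lemma A.1, the solution is unique and generic matrices are admissible. Summing (2.1) gives $\sum_i\nu_i=N-rp$.

Let $\bar B$ minimize the reweighted population loss $\sum_i\nu_iL_i(BA_i)$, and put $b_i=L_i(\bar BA_i)$. Define

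$$J_{ij}=n_i\mathbf 1_{i=j}-\nu_i\nu_j\operatorname{Tr}[K_iK^{-1}K_jK^{-1}],\tag{2.2}$$

$$h(A)=\sum_i\nu_i(b_i+\sigma_i^2),\qquad R_i(A)=\frac{n_i}{\nu_i}\sum_j(J^{-1})_{ij}\,\nu_j(b_j+\sigma_j^2).\tag{2.3}$$

In $R_i$, the terms with $b_j$ form the bias. The terms with $\sigma_j^2$ form the variance plus the test noise. The matrix $J$ is positive definite, and we call $\lambda_{\min}(J)/p$ the *margin* of $A$. The quantities $\nu$, $J$, $h$ and $R_i$ depend only on the row space of $A$.

Fix any $\delta$ with $0<\delta<\min(1/2,1-4/\varphi)$, and set

$$\varepsilon=p^{\,\delta-\min(1/2,\;1-4/\varphi)}.$$

**Theorem 2.2.** *Fix $\gamma>0$. W.h.p., the following holds simultaneously for all admissible $A$ of margin at least $\gamma$. The matrix $\hat\Sigma(A)$ is invertible, and for every $i$ and $B$,*

$$|g(A)-h(A)|\le\varepsilon p,\qquad\left|\frac{L_i(\hat B(A)A_i)+\sigma_i^2}{R_i(A)}-1\right|\le\varepsilon,\tag{2.4}$$

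$$\left|\operatorname{Tr}\big[K_i(\hat\Sigma(A)^{-1}-K^{-1})\big]\right|\le p^{1/2+\delta}/\nu_i,\tag{2.5}$$

$$f(A,B)-g(A)\ge c\sum_j\nu_j\big\|\Sigma_j^{1/2}(B-\hat B(A))A_j\big\|^2.\tag{2.6}$$

The theorem does not require a lower bound on $\nu_i$. The relative estimate in (2.4) therefore stays valid when $R_i(A)$ is arbitrarily large. The next result shows that the margin condition is usually automatic.

**Proposition 2.3.** *Let $A$ be admissible.*

*(a) Its margin is at least $\min_i\nu_i/p$.*

*(b) If $n_i\ge(1+\tau)p$ for all $i$, its margin is at least $\tau$, whatever the covariances.*

*(c) Suppose the shift is bounded, and $|n(I)-jp|\ge\tau p$ for all sets $I$ of tasks and all $j\in\{1,\dots,r\}$. Then its margin is at least $\tau/(2\kappa^3t^2)$.*

We call sample sizes as in (c) *non-resonant*. This excludes only a neighborhood of finitely many hyperplanes in the space of ratios $n_i/p$.

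**Comparison to the two-task theorem.** Take $t=2$, $r=1$ and $A=(1,1)$. With $a_i=\nu_i/N$, equation (2.1) becomes equations (3.5)–(3.6) of [A21]. The hypotheses there give $\nu_2\ge n_2-p\ge\tau p$, and then $\nu_1\ge n_1/(1+Cp/\nu_2)\ge cp$. So (2.5) recovers Theorem 3.1 of [A21], with error $p^{-1/2+\delta}$ in place of $p^{-1/2+2/\varphi+\delta}$. For this one trace at fixed $A$, Yang et al. (2025) have a smaller error than ours. What we need below is the uniform control of the full loss.

**Proof overview.** Section A proves Proposition 2.3. The idea is that a small margin forces some set of tasks to use up almost exactly a whole number of the $r$ shared directions. Section B proves Theorem 2.2. It first shows that a saddle-point matrix has a spectral gap, then applies leave-one-out identities, and finally takes a union bound over a polynomial net.

## 3 Limits of the Global Minimizer: Different Sample Sizes and Covariate Shifts

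Let $h^\star$ be the infimum of $h$ over generic $A$. This is a deterministic problem in $r(t-r)$ variables. Let $\operatorname{dist}(A,A')$ be the Frobenius distance between the projections onto the two row spaces.

**Theorem 3.1.** *Suppose that the shift is bounded, or that $n_i\ge(1+\tau)p$ for all $i$. Fix $\gamma>0$.*

*(i) In probability, $p^{-1}\sup_{A\text{ generic}}|g(A)-h(A)|\to0$ and $p^{-1}(\inf f-h^\star)\to0$.*

*(ii) Suppose every generic $A$ with $h(A)\le h^\star+\gamma p$ has margin at least $\gamma$. In cases (b) and (c) of Proposition 2.3, this holds automatically for small $\gamma$. Let $\mathcal N$ be the set of generic $A$ with $h(A)\le h^\star+3\varepsilon p$. Then w.h.p., every pair $(A,B)$ with $f(A,B)\le\inf f+1$ satisfies, for all $i$,*

$$(1-2\varepsilon)\inf_{\mathcal N}R_i\;\le\;L_i(BA_i)+\sigma_i^2\;\le\;(1+2\varepsilon)\sup_{\mathcal N}R_i.\tag{3.1}$$

*(iii) Suppose the shift is bounded. Let $\mathcal A^\star$ be a nonempty set of at most $1/\gamma$ admissible matrices, each with $h=h^\star$ and $\min_i\nu_i\ge\gamma p$. Suppose that*

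$$h(A)\ge h^\star+\gamma p\operatorname{dist}(A,\mathcal A^\star)^2\quad\text{for all generic }A.\tag{3.2}$$

*Then w.h.p. $f$ attains its minimum, and for every global minimizer $(\hat A,\hat B)$ there is $A^\star\in\mathcal A^\star$ with*

$$\max_i\big|L_i(\hat B\hat A_i)+\sigma_i^2-R_i(A^\star)\big|\le p^{-1/2+\delta}.\tag{3.3}$$

Part (i) includes resonant sample sizes. Part (ii) does not require the minimizer to exist, to be unique, or to have bounded loss. In part (iii), condition (3.2) plays the role of the eigengap in Theorem 2.1 of [A21].

**Remark (the exponent in (3.3) is optimal).** Take Gaussian data with $\Sigma_i=\mathrm{Id}$, $n_i=2p$, $\sigma_i=\sigma$ and $\beta_i=B^\star A_i^\star$. Here $B^\star$ has orthonormal columns and $A^\star$ is generic with orthonormal rows. Since $\nu_i\ge p$, we have $h(A)\ge h(A^\star)+\frac p2\operatorname{dist}(A,A^\star)^2$, so (iii) applies. The predicted value of $\sum_iL_i$ is $\sigma^2\sum_i(n_i/\nu_i-1)\ge\sigma^2r/2$. Multiplying $\sigma$ by $1+cp^{-1/2}$ moves it by order $p^{-1/2}$. For small $c$, Pinsker's inequality puts the two laws of the data within total variation $1/2$. Hence an error $o(p^{-1/2})$ cannot hold for both.

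**How does the trained model depend on the sample sizes?** In the rest of this section, $\Sigma_i=\Sigma$, $\sigma_i=\sigma$ is fixed, and $n_i/p\to\rho_i$. We assume that the matrix $(\beta_i^\top\Sigma\beta_j)_{ij}$ converges to some $\Gamma\ne0$. We write $\hat\beta_i=BA_i$ for any pair with $f(A,B)\le\inf f+1$.

Let $\Pi$ be the projection onto the row space of $A\operatorname{diag}(\sqrt\nu)$. The definitions become

$$\begin{gathered}\nu_i=n_i-p\Pi_{ii},\qquad J_{ij}=n_i\mathbf 1_{i=j}-p\Pi_{ij}^2,\\ h=\sigma^2(N-rp)+\big\|\Sigma^{1/2}[\sqrt{\nu_1}\beta_1,\dots,\sqrt{\nu_t}\beta_t](\mathrm{Id}-\Pi)\big\|_F^2.\end{gathered}\tag{3.4}$$

The squared norm of column $i$ of the last matrix is $\nu_ib_i$. Conversely, every rank-$r$ projection with $p\Pi_{ii}<n_i$ for all $i$ arises in this way: define $\nu$ by (3.4) and undo the scaling.

**Example 3.2 (Sample efficiency).** *Let $\beta_i=B^\star A_i^\star$, where $A^\star$ is fixed and generic and $B^{\star\top}\Sigma B^\star=\mathrm{Id}$. Suppose $\rho_i<1$ for every $i$, and $\sum_i\rho_i>r$. Let $\bar\nu$ solve (2.1) for $A^\star$ with $p=1$, $\Sigma_i=1$ and $n_i=\rho_i$. Then in probability,*

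$$L_i(\hat\beta_i)\to\sigma^2(\rho_i/\bar\nu_i-1).$$

*If all $\rho_i=\rho$ and $A^\star$ has orthonormal rows and columns of equal length, the limit is $\sigma^2r/(t\rho-r)$.*

To prove this, note that $h^\star=h(A^\star)=\sigma^2(N-rp)$. Take a sequence of generic matrices with $h-h^\star=o(p)$, and any limit point $(\Pi,x)$ of $(\Pi,\nu/p)$. Then $x_i=\rho_i-\Pi_{ii}\ge0$, and the rows of $A^\star\operatorname{diag}(\sqrt x)$ lie in the range of $\Pi$. The support $I$ of $x$ is nonempty because $\sum_ix_i>0$.

If $|I|\le r$, these rows span $\mathbb R^I$. That forces $\Pi_{ii}=1>\rho_i$ on $I$, which is impossible. So the rows span the range of $\Pi$. An index $i\notin I$ would then have $\Pi_{ii}=0$ and $x_i=\rho_i>0$, a contradiction. Hence $x>0$, and $x=\bar\nu$ by Lemma A.1.

Along every such sequence, the margin is therefore bounded below, $b_i\to0$, and $R_i\to\sigma^2\rho_i/\bar\nu_i$. So Theorem 3.1(ii) applies for small $\gamma$ and large $p$, and gives the claim.

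**Corollary 3.3 (Sample size ratio).** *Let $t=2$, $r=1$, $\rho_1+\rho_2>1$ and $\rho_1,\rho_2\ne1$. For $\max(0,1-\rho_1)\le\theta\le\min(1,\rho_2)$, put $x_1=\rho_1-1+\theta$, $x_2=\rho_2-\theta$, and*

$$\mathcal B(\theta)=\Gamma_{11}\theta x_1+\Gamma_{22}(1-\theta)x_2-2|\Gamma_{12}|\sqrt{\theta(1-\theta)x_1x_2},$$

$$\mathcal D(\theta)=x_1x_2+\theta(1-\theta)(\rho_1+\rho_2-1).$$

*Then $\mathcal B$ is strictly convex. With $\theta$ equal to its minimizer, in probability,*

$$L_1(\hat\beta_1)+\sigma^2\to\frac{\rho_1}{x_1}\Big(\sigma^2+\frac{\theta(x_2+1-\theta)\mathcal B}{\mathcal D}\Big),\qquad L_2(\hat\beta_2)+\sigma^2\to\frac{\rho_2}{x_2}\Big(\sigma^2+\frac{(1-\theta)(x_1+\theta)\mathcal B}{\mathcal D}\Big).$$

*The limit for task $i$ is $+\infty$ if $x_i=0$.*

*Proof.* The first two terms of $\mathcal B$ form a quadratic with leading coefficient $\Gamma_{11}+\Gamma_{22}>0$. The functions $\sqrt{\theta x_1}$ and $\sqrt{(1-\theta)x_2}$ are nonnegative and concave. One increases and the other decreases, so their product is concave. This proves strict convexity.

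In (3.4), $\Pi$ is determined by $\theta=\Pi_{22}$ and the sign of $\Pi_{12}$. The last term of $h$, divided by $p$, tends to $\mathcal B(\theta)$ for the better sign and to at least $\mathcal B(\theta)$ for the other. So along any sequence in $\mathcal N$, $\theta$ tends to the minimizer and this term tends to $\min\mathcal B$.

The term splits between $\nu_1b_1$ and $\nu_2b_2$ in proportions $\theta$ and $1-\theta$. The limit of $J/p$ has diagonal entries $x_i+\theta(1-\theta)$ and off-diagonal entry $-\theta(1-\theta)$. Its determinant is $\mathcal D$, which is positive on the whole interval. Inverting it in (2.3) gives the stated limits for $R_i$. The sample sizes are non-resonant, so Theorem 3.1(ii) applies. ∎

Conditioning on the models, this covers the random-effect model of [A21] with task-specific variance of constant order. Corollary 3.3 of [A21] needs $n_i\ge3p$ and a task-specific variance that is negligible against the shared one, and it determines the bias only up to a factor.

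**Example 3.4 (Divergence).** *In Corollary 3.3, let $\rho_1<1<\rho_2$ and $\beta_1^\top\Sigma\beta_2=0$. Then $L_1(\hat\beta_1)\to\infty$ in probability if*

$$\Gamma_{11}(1-\rho_1)\ge\Gamma_{22}(\rho_2+2\rho_1-1),\tag{3.5}$$

*and $L_1(\hat\beta_1)$ has a finite limit otherwise. If (3.5) is strict, then $L_1(\hat\beta_1)\ge c/\varepsilon$ w.h.p.*

Indeed, (3.5) says that $\mathcal B'(1-\rho_1)\ge0$, which is equivalent to $x_1=0$ at the minimizer. If it is strict, convexity gives $h(A)-h^\star\ge c\nu_1$. So $\nu_1\le C\varepsilon p$ on $\mathcal N$. The lower bound then follows from (3.1) and $R_1\ge\sigma^2n_1/\nu_1$, which is proved in (A.2).

For instance, with $n_1=p/2$ and $n_2=2p$, the loss diverges once $\Gamma_{11}\ge4\Gamma_{22}$. With the output layers frozen at $(1,1)$, we have $\nu_i=n_i(1-p/N)$ and both losses stay bounded. So the divergence is caused by training the output layers.

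**Proof overview of Theorem 3.1.** For non-resonant sample sizes, part (i) follows from Theorem 2.2. In general we add or delete a few samples to remove the resonance. This works because $g$ is monotone in the data and $h$ is Lipschitz in the sample sizes, uniformly in $A$. Part (ii) follows from (2.4) and (2.6). For part (iii), we also control the gradient of $g-h$, which avoids losing a square root in the rate. Section C gives the details.

## 4 Conclusions and Discussions

We reduced the non-convex HPS objective to a deterministic problem of fixed dimension and computed the prediction loss of its minimizers, including when tasks have fewer samples than features. Three cases remain open. The first is a number of tasks that grows with $p$. The second is the global minimizer when small tasks are combined with unbounded covariate shift. The third is the prediction loss at resonant sample sizes when the minimizers of $h$ have vanishing margin; there we obtain only the training loss.

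## References

J. Alt, L. Erdős, T. Krüger. The Dyson equation with linear self-energy: spectral bands, edges and cusps. *Doc. Math.*, 2020.

Anonymous. Sharp bias-variance tradeoffs of hard parameter sharing in high-dimensional linear regression. AISTATS submission, 2021.

A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.

D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

R. Caruana. Multitask learning. *Machine Learning*, 1997.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

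U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. Math.*, 2005.

J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.

R. Ilbert et al. Analysing multi-task regression via random matrix theory with application to time series forecasting. arXiv:2406.10327, 2024.

A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Relat. Fields*, 2017.

F. Kovačević, E. Cyffers, S. Sarao Mannelli, M. Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578, 2026.

M. Liu, C. Jung, R. Li, X. Feng, H. Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.

C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, 2021.

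R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

Y. Song, K. Gu, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, 2024.

S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory*, 2012.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

F. Yang, H. R. Zhang, S. Wu, C. Ré, W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 2025.

## A Properties of the Self-consistent Equations

We first put the definitions in geometric form. Split $\mathbb R^{t(p+1)}$ into $t$ blocks, and let $E_i$ be the projection onto block $i$. Given $A$ of rank $r$ and any positive weights $\nu$, let $u(B)$ be the vector whose $i$-th block is

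$$\sqrt{\nu_i}\,\big(\Sigma_i^{1/2}(\beta_i-BA_i),\ \sigma_i\big).$$

Then $u(B)=u(0)-T\operatorname{vec}(B)$ for a matrix $T$ with $T^\top E_iT=\nu_iK_i$. Put

$$U=TK^{-1/2},\quad P=UU^\top,\quad Q_i=U^\top E_iU,\quad\omega_{ij}=\operatorname{Tr}[Q_iQ_j],\quad v=p^{-1/2}(\mathrm{Id}-P)u(0).$$

The columns of $U$ are orthonormal, $\sum_iQ_i=\mathrm{Id}$, and $\omega_{ij}\ge0$. The shortest vector of the form $u(B)$ is $u(\bar B)=\sqrt p\,v$.

Equation (2.1) says that $\operatorname{Tr}Q_i=n_i-\nu_i$. When it holds,

$$(Jy)_i=\nu_iy_i+\sum_j\omega_{ij}(y_i-y_j),\qquad p\|E_iv\|^2=\nu_i(b_i+\sigma_i^2),\qquad p\|v\|^2=h(A)\le Cp.\tag{A.1}$$

In particular $J\succeq\operatorname{diag}(\nu)$ and $J\mathbf 1=\nu$. The nonnegative matrix $(\omega_{ij}/n_i)$ has row sums below one. So the Neumann series shows that $J^{-1}$ has nonnegative entries. Since $J^{-1}\nu=\mathbf 1$, it follows that

$$\nu_iR_i(A)\ge n_i\min_j\sigma_j^2\ge\tau^3p.\tag{A.2}$$

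**Lemma A.1.** *Let $n_i>0$ be real numbers with $\sum_i\min(n_i,p)>rp$, and let $A$ have rank $r$. Then (2.1) has at most one positive solution. If $A$ is generic, it has exactly one, and $x=\log\nu$ is smooth in $n$ with Jacobian $J^{-1}$.*

*Proof.* Consider

$$\Phi(x)=\sum_i(e^{x_i}-n_ix_i)+\log\det\sum_ie^{x_i}K_i.$$

With weights $\nu=e^x$, its gradient is $(\nu_i+\operatorname{Tr}Q_i-n_i)_i$. Its Hessian is $\operatorname{diag}(\nu)$ plus the Laplacian of the graph with weights $\omega_{ij}$. So $\Phi$ is strictly convex, its critical points are the solutions of (2.1), and its Hessian there is $J$.

Let $A$ be generic, and put $l_i=rp\min(n_i,p)/\sum_j\min(n_j,p)$. Then $0<l_i<\min(n_i,p)$ and $\sum_il_i=rp$. Bound each $\Sigma_i$ below by a multiple of the identity and apply the Cauchy–Binet formula. For a number $C'$ independent of $x$, this gives

$$\log\det\sum_ie^{x_i}K_i\ge p\max_{|I|=r}x(I)-C'\ge\sum_il_ix_i-C'.$$

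Hence $\Phi(x)\ge\sum_i(e^{x_i}-(n_i-l_i)x_i)-C'$, which is coercive. So a minimizer exists. The last claim is the implicit function theorem. ∎

For a set $I$ of tasks, write $E_I=\sum_{i\in I}E_i$, $Q_I=\sum_{i\in I}Q_i$, and

$$\operatorname{cut}(I)=\sum_{i\in I,\,j\notin I}\omega_{ij}=\operatorname{Tr}[Q_I(\mathrm{Id}-Q_I)].$$

**Lemma A.2.** *Let $a\in\mathbb R^t$ be nonnegative, with $a(I)\le M(\nu(I)+\operatorname{cut}(I))$ for every $I$. Then every entry of $J^{-1}a$ lies in $[0,tM]$.*

*Proof.* We know that $y=J^{-1}a$ is nonnegative. Relabel so that $y_1\ge\dots\ge y_t$, and put $y_{t+1}=0$. Summing (A.1) over $I=\{1,\dots,k\}$ gives

$$a(I)=\sum_{i\in I}\nu_iy_i+\sum_{i\in I,\,j\notin I}\omega_{ij}(y_i-y_j)\ge(y_k-y_{k+1})(\nu(I)+\operatorname{cut}(I)).$$

So each of the $t$ gaps is at most $M$. ∎

**Lemma A.3.** *Suppose the shift is bounded. For every $I$ there is $j\in\{0,\dots,r\}$ such that*

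$$|\operatorname{Tr}Q_I-jp|\le2\kappa^3\operatorname{cut}(I),\qquad\|E_IPE_{I^c}\|^2\le\kappa^4\operatorname{cut}(I)/p.$$

*Proof.* The ordered eigenvalues $q_l\in[0,1]$ of $Q_I$ are the min-max values of the quotient $x^\top(\sum_{i\in I}\nu_iK_i)x/x^\top Kx$. The numbers $1-q_l$ are the min-max values for $I^c$, in reverse order.

Replace every $\Sigma_i$ by $\Sigma$, keeping $\nu$ fixed, and call the new eigenvalues $\bar q_l$. Both quotients change by a factor at most $\kappa$. So

$$\kappa^{-1}\bar q_l\le q_l\le\kappa\bar q_l,\qquad\kappa^{-1}(1-\bar q_l)\le1-q_l\le\kappa(1-\bar q_l).$$

Both matrices in the new quotient have the Kronecker factor $\Sigma$. Hence the list $(\bar q_l)$ consists of $r$ numbers, each repeated $p$ times. Let $jp$ be the number of $\bar q_l$ above $1/2$. Then

$$|\operatorname{Tr}Q_I-jp|\le\kappa\sum_l\min(\bar q_l,1-\bar q_l)\le2\kappa\sum_l\bar q_l(1-\bar q_l)\le2\kappa^3\operatorname{cut}(I).$$

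The repetition also gives

$$\|E_IPE_{I^c}\|^2=\max_lq_l(1-q_l)\le\frac{\kappa^2}p\sum_l\bar q_l(1-\bar q_l)\le\frac{\kappa^4}p\operatorname{cut}(I).\qquad∎$$

*Proof of Proposition 2.3.* Part (a) is $J\succeq\operatorname{diag}(\nu)$. For (b), $Q_i\preceq\mathrm{Id}$ has rank at most $p$, so $\nu_i\ge n_i-p\ge\tau p$.

For (c), let $I$ be nonempty. The number $n(I)=\nu(I)+\operatorname{Tr}Q_I$ is at distance at least $\tau p$ from $\{0,p,\dots,rp\}$. Lemma A.3 then gives $\nu(I)+\operatorname{cut}(I)\ge\tau p/(2\kappa^3)$. By Lemma A.2 with $a=\mathbf 1$, the row sums of $J^{-1}$ are at most $2\kappa^3t^2/(\tau p)$. This bounds $\|J^{-1}\|$, because $J^{-1}$ is symmetric with nonnegative entries. ∎

**Lemma A.4.** *Suppose the shift is bounded. Then $0\le\partial h(A)/\partial n_i\le C$ for all generic $A$ and all real $n$ satisfying Assumption 2.1(ii).*

*Proof.* We have $h=\min_B\sum_ie^{x_i}(L_i(BA_i)+\sigma_i^2)$ with $x=\log\nu$. So $\partial h/\partial x_i=a_i:=p\|E_iv\|^2$, and Lemma A.1 gives $\nabla_nh=J^{-1}a$. Now

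$$\sqrt p\,E_Iv=E_I(\mathrm{Id}-P)E_Iu(0)-E_IPE_{I^c}u(0).$$

We have $\|E_Iu(0)\|^2\le C\nu(I)$ and $\|u(0)\|^2\le Cp$. Lemma A.3 therefore gives $a(I)\le C(\nu(I)+\operatorname{cut}(I))$, and Lemma A.2 completes the proof. ∎

## B Proof of Theorem 2.2

We use three standard results.

**Fact B.1 (Implicit functions).** Let $\Psi(m,s)\in\mathbb C^t$ be holomorphic and bounded by $C$ on a ball of radius $c$ around $(\mathbf 1,0)\in\mathbb C^t\times\mathbb C^k$. Suppose $\Psi(\mathbf 1,0)=0$ and $\|\partial_m\Psi(\mathbf 1,0)^{-1}\|\le C$. Then there are $c_1,c_2,C_1>0$, depending only on $c$ and $C$, with the following property. For $\|s\|\le c_1$, the map $\Psi(\cdot,s)$ has a unique zero $m(s)$ in the ball $\|m-\mathbf 1\|\le c_2$. This zero is holomorphic in $s$, and $\|m-m(s)\|\le C_1\|\Psi(m,s)\|$ throughout that ball.

Indeed, by Cauchy's estimates, $m\mapsto m-\partial_m\Psi(\mathbf 1,0)^{-1}\Psi(m,s)$ is a $\frac12$-contraction of that ball.

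**Fact B.2 (Spectrum of a sum of independent matrices).** Let $H_0$ be a deterministic real symmetric $d\times d$ matrix. Let $W$ be a sum of independent centered real symmetric matrices, each of norm at most $R_W$. Put $\sigma_W^2=\|\mathbb EW^2\|$, and let $v_W^2$ be the norm of the covariance matrix of the entries of $W$. Let $\mathcal K$ be the spectrum of the associated free model. It lies within $2\sigma_W$ of the spectrum of $H_0$.

(a) (Brailovskaya and van Handel, 2024, Section 2.3.) With probability at least $1-2de^{-x}$, the distance from each eigenvalue of $H_0+W$ to $\mathcal K$ is at most

$$C\big(v_W^{1/2}\sigma_W^{1/2}(\log d)^{3/4}+v_Wx^{1/2}+R_W^{1/3}\sigma_W^{2/3}x^{2/3}+R_Wx\big).$$

(b) (Haagerup and Thorbjørnsen, 2005; Helton et al., 2007.) For $\operatorname{Im}z>0$, the Dyson equation

$$M^{-1}=H_0-z\,\mathrm{Id}-\mathbb E[WMW]$$

has exactly one solution with $\operatorname{Im}M\succ0$. The function $d^{-1}\operatorname{Tr}M(z)$ is the Stieltjes transform of a probability measure whose support is $\mathcal K$.

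**Fact B.3 (Warren, 1968; Pollack and Roy, 1993).** A family of $m\ge k$ real polynomials of degree at most $d$ in $k$ variables has at most $(Cdm/k)^k$ sign patterns in $\{-,0,+\}^m$.

### B.1 Reduction to One Choice of Output Layers

Let $Z$ be the block-diagonal matrix with blocks $p^{-1/2}[Z_i,\xi_i]$. Let $D$ be the $N\times N$ diagonal matrix with entry $\nu_i/p$ at each sample of task $i$. Then

$$f(A,B)=u(B)^\top Z^\top D^{-1}Z\,u(B).$$

Fix a task $k$. For $s\in\mathbb C$, define

$$S=Z^\top D^{-1}Z+sE_k,\qquad H(s)=\begin{pmatrix}sQ_k&(ZU)^\top\\ZU&-D\end{pmatrix},\qquad G=U(U^\top SU)^{-1}U^\top.$$

The upper-left block of $H(s)^{-1}$ is $(U^\top SU)^{-1}$. The matrix $H(s)$ does not involve $D^{-1}$, and this is what allows small $\nu_i$.

Given vectors $v'$ and $\zeta$, define $u=v'+Ux$ and $w$ by

$$H(s)\binom xw=\binom{U^\top(\zeta-sE_kv')}{-Zv'}.\tag{B.1}$$

Equivalently, $w=D^{-1}Zu$ and $U^\top Su=U^\top\zeta$. We need two cases. If $v'=0$, then $u=G\zeta$. If $(v',\zeta)=(v,0)$, then $u$ is the stationary point of $u^\top Su$ on $v+\operatorname{range}(U)$, and we put

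$$F(s)=u^\top Su=w^\top Dw+s\,u^\top E_ku.$$

At $s=0$, this $u$ equals $p^{-1/2}u(\hat B(A))$. Also $U^\top SU=K^{-1/2}\hat\Sigma(A)K^{-1/2}$ at $s=0$. Using stationarity for the derivative, we get

$$F(0)=\frac{g(A)}p,\qquad F'(0)=\|E_ku\|^2=\frac{\nu_k}p\big(L_k(\hat B(A)A_k)+\sigma_k^2\big),\qquad\operatorname{Tr}[E_kG(0)]=\nu_k\operatorname{Tr}[K_k\hat\Sigma(A)^{-1}].$$

So the errors to be bounded are

$$e_0=F(0)-\frac hp,\qquad e_k=F'(0)-\frac{\nu_kR_k}p,\qquad\tilde e_k=\frac{\operatorname{Tr}[E_kG(0)]-\operatorname{Tr}Q_k}p.$$

**Truncation.** Put $\ell=p^{2/\varphi+\delta/8}$, which is at most $p^{1/2-c}$. W.h.p. no entry of any $Z_i$ or $\xi_i$ exceeds $\ell$ in absolute value. Replace each entry $z$ by $\tilde z=z\mathbf 1_{|z|\le\ell}$, and standardize it to $\hat z$.

The moment bound gives $|\mathbb E\tilde z|+|\mathbb E\tilde z^2-1|\le C\ell^{2-\varphi}\le C/p$. Hence $|\hat z|\le2\ell$, $\mathbb E\hat z^4\le C$, and $\mathbb E(\hat z-\tilde z)^2\le Cp^{-2}$. Let $\hat Z$ be the resulting version of $Z$. By Markov's inequality, w.h.p.

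$$\|Z-\hat Z\|\le\|Z-\hat Z\|_F\le p^{-1/2}\log p.\tag{B.2}$$

The next two lemmas concern the truncated data and one admissible $A$ of margin at least $\gamma$. Their constants do not depend on $A$. A superscript $(\mu)$ means that sample $\mu$ is deleted, with $U$, $v$ and $\nu$ unchanged.

**Lemma B.4.** *For some constant $C_0$, the event $\Omega=\{\|Z\|\le C_0,\ \|H(0)^{-1}\|\le C_0\}$ has overwhelming probability. So does the corresponding event $\Omega_\mu$ for $Z^{(\mu)}$ and $H^{(\mu)}(0)$.*

**Lemma B.5.** *For $e\in\{e_0,e_k\}$ and every fixed $q\ge2$,*

$$\|e\mathbf 1_\Omega\|_2\le Cp^{-1/2},\qquad\|e\mathbf 1_\Omega\|_q\le C_q(p^{-1/2}+p^{1/q-1}\ell^2),\qquad\|\tilde e_k\mathbf 1_\Omega\|_q\le C_qp^{-1/2}.$$

*Proof of Theorem 2.2.* Regard the entries of $A$ and the numbers $\sqrt{\nu_i}$ as $t(r+1)$ free variables. Each entry of $P=T(T^\top T)^{-1}T^\top$ and of $v$ is a ratio of polynomials of degree $O(p)$ in these variables. The denominator is $\det(T^\top T)$. For admissible $A$, it is positive and the entries lie in $[-C,C]$.

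Compare each entry with each multiple of $p^{-3}$ in $[-C-1,C+1]$. The outcomes are the signs of $O(p^5)$ polynomials of degree $O(p)$. By Fact B.3, they split the admissible matrices of margin at least $\gamma$ into $p^{O(1)}$ classes. Choose one representative from each class.

Apply Lemmas B.4 and B.5 with $q$ large, Markov's inequality, and a union bound. W.h.p., for the truncated data, every representative satisfies $\Omega$ and

$$|e_0|+|e_k|\le\varepsilon p^{-\delta/4},\qquad|\tilde e_k|\le p^{-1/2+\delta/2}\qquad\text{for all }k.$$

Within a class, $P$ and $v$ vary by $O(p^{-2})$ in norm. So do $D$ and $J/p$, because $\nu_i=n_i-\operatorname{Tr}[E_iP]$ and $\omega_{ij}=\operatorname{Tr}[E_iPE_jP]$. Neither the errors nor $\|H(0)^{-1}\|$ depend on the choice of orthonormal basis $U$ for the range of $P$. Using principal angles, we may choose each basis within $O(p^{-2})$ of the representative's.

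Now pass from a representative with truncated data to any member of its class with the original data. By (B.2), $H(0)$ and the right side of (B.1) change by $O(p^{-1/2}\log p)$. So $\|H(0)^{-1}\|\le2C_0$, and $u$, $w$ and $G$ change by the same order. The deterministic terms in the errors change by $O(p^{-2})$, by (A.1) and the margin bound.

Thus $e_0$ and $e_k$ are $o(\varepsilon)$, and $\tilde e_k$ is $o(p^{-1/2+\delta})$, uniformly in $A$. With (A.2), this gives (2.4) and (2.5). Finally, $U^\top SU\succeq(2C_0)^{-1}\mathrm{Id}$ at $s=0$. This gives (2.6) and the invertibility of $\hat\Sigma(A)$. ∎

### B.2 A Spectral Gap

*Proof of Lemma B.4.* We treat the full matrix and its minors together. Let $\chi_i\in\{1,1-1/n_i\}$ be the fraction of task $i$'s samples that is kept. Add $\sum_i(1-\chi_i)Q_i$ to the upper-left block, which changes the matrix by $O(1/p)$. Write the result as $H_0+W$, where $W$ consists of the two off-diagonal blocks.

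Write $W$ as a sum over the independent entries of $Z$. Since $\|U\|=1$, we have $R_W\le2\ell/\sqrt p$, $v_W^2\le C/p$ and $\sigma_W\le C$. So the error in Fact B.2(a) is $o(1)$ for $x=(\log p)^2$. The same bounds with $H_0=0$ and $U$ replaced by the identity give $\|Z\|\le C_0$. It remains to show that $\mathcal K$ avoids a fixed neighborhood of zero.

Try $M=\operatorname{diag}(M_1,M_2)$, where $M_2$ is diagonal with entry $-pm_i/n_i$ at the samples of task $i$. Then $\mathbb E[WMW]$ is block diagonal. Its first block is $-\sum_i\chi_im_iQ_i$. Its second block is diagonal with entries $\operatorname{Tr}[Q_iM_1]/p$. The Dyson equation becomes

$$M_1=\Big(\sum_j(1-\chi_j+\chi_jm_j)Q_j-z\,\mathrm{Id}\Big)^{-1},\qquad m_i\big(\nu_i+pz+\operatorname{Tr}[Q_iM_1]\big)=n_i.$$

At $z=0$, it is solved by $m=\mathbf 1$ and $M_1=\mathrm{Id}$. The Jacobian in $m$ there is $J_\chi=\operatorname{diag}(n)-(\omega_{ij}\chi_j)$. By the Neumann series, $0\le J_\chi^{-1}\le J^{-1}$ entrywise, so $\|J_\chi^{-1}\|\le1/(\gamma p)$.

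After dividing the equations by $p$, Fact B.1 gives a holomorphic solution $M(z)$ on a disc $|z|<c$. By uniqueness, it is real for real $z$.

Differentiating at zero gives $J_\chi m'(0)=-(p+\operatorname{Tr}Q_i)_i$, so every $m_i'(0)$ is negative. Hence $M_2'(0)\succ0$ and $M_1'(0)=\mathrm{Id}-\sum_j\chi_jm_j'(0)Q_j\succ0$. Therefore $\operatorname{Im}M(z)\succ0$ on the positive imaginary axis near zero.

On that segment, $M$ is the solution in Fact B.2(b). By the identity theorem, the two normalized traces agree on the upper half-disc. So the Stieltjes transform extends continuously to $(-c,c)$ with real values. Stieltjes inversion gives $\mathcal K\cap(-c,c)=\emptyset$. ∎

### B.3 Limit of the Loss

*Proof of Lemma B.5.* Let $|s|\le s_0$, where $s_0\le1/(2C_0)$ is a small constant. On $\Omega$ we have $\|H(s)^{-1}\|\le2C_0$. So for bounded $v'$ and $\zeta$, the quantities $u$, $w$, $G$, $F$ and $Su=Z^\top w+sE_ku$ are bounded. Set them to zero outside $\Omega$. Likewise set $u^{(\mu)}$, $G^{(\mu)}$ and $F^{(\mu)}$ to zero outside $\Omega_\mu$. These three are independent of the $\mu$-th row $z_\mu$ of $Z$.

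On $\Omega\cap\Omega_\mu$, the Schur complement formula shows that

$$\alpha_\mu:=-(H(s)^{-1})_{\mu\mu}=(D_{\mu\mu}+z_\mu^\top G^{(\mu)}z_\mu)^{-1}$$

is bounded. Set $\alpha_\mu=0$ elsewhere. On $\Omega\cap\Omega_\mu$, the Sherman–Morrison formula gives

$$\begin{aligned}G&=G^{(\mu)}-\alpha_\mu G^{(\mu)}z_\mu z_\mu^\top G^{(\mu)},&w_\mu&=\alpha_\mu z_\mu^\top u^{(\mu)},\\u&=u^{(\mu)}-w_\mu G^{(\mu)}z_\mu,&F&=F^{(\mu)}+\alpha_\mu(z_\mu^\top u^{(\mu)})^2.\end{aligned}\tag{B.3}$$

All terms are polynomially bounded in $p$. By Lemma B.4, the complement of $\Omega\cap\Omega_\mu$ contributes less than any power of $1/p$ to each moment below, and we omit this contribution.

**Step 1: Fluctuations.** For a bounded vector $a$ independent of $z_\mu$, we have $\mathbb E[|z_\mu^\top a|^4\mid a]\le Cp^{-2}$. Hoeffding's inequality gives $\|(z_\mu^\top a)^2\|_q\le C_q\ell^2/p$.

Let $\mathbb E_\mu$ denote conditioning on the first $\mu$ rows. The martingale differences of $F$ are $d_\mu=(\mathbb E_\mu-\mathbb E_{\mu-1})(F-F^{(\mu)})$. The martingale Rosenthal inequality (Burkholder, 1973) states that

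$$\Big\|\sum_\mu d_\mu\Big\|_q\le C_q\Big\|\sum_\mu\mathbb E_{\mu-1}|d_\mu|^2\Big\|_{q/2}^{1/2}+C_q\Big(\sum_\mu\|d_\mu\|_q^q\Big)^{1/q}.$$

With (B.3), it yields

$$\|F-\mathbb EF\|_2\le Cp^{-1/2},\qquad\|F-\mathbb EF\|_q\le C_q(p^{-1/2}+p^{1/q-1}\ell^2).\tag{B.4}$$

Since $|\operatorname{Tr}[E_i(G-G^{(\mu)})]|\le C$, it also yields

$$\|\operatorname{Tr}[E_iG]-\mathbb E\operatorname{Tr}[E_iG]\|_q\le C_q\sqrt p.\tag{B.5}$$

**Step 2: Self-consistent equations.** Put $\eta_i=(\nu_i+\mathbb E\operatorname{Tr}[E_iG])/p$, and let $\mu$ belong to task $i$. Given the other rows, $z_\mu^\top G^{(\mu)}z_\mu$ has mean $\operatorname{Tr}[E_iG^{(\mu)}]/p$. Its variance is at most $C\|G^{(\mu)}\|_F^2/p^2\le C/p$. With (B.5), we get

$$\|D_{\mu\mu}+z_\mu^\top G^{(\mu)}z_\mu-\eta_i\|_2\le Cp^{-1/2}.$$

Since $\alpha_\mu$ is bounded, this implies $c\le|\eta_i|\le C$ and $\|\alpha_\mu-1/\eta_i\|_2\le Cp^{-1/2}$.

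Put $\bar m_i=n_i/(p\eta_i)$, and let $i(\mu)$ be the task of sample $\mu$. For every deterministic unit vector $a$,

$$\begin{aligned}\mathbb E[a^\top Z^\top w]&=\sum_\mu\mathbb E\big[\alpha_\mu(a^\top z_\mu)(z_\mu^\top u^{(\mu)})\big]\\&=\sum_\mu\frac{a^\top E_{i(\mu)}\mathbb Eu^{(\mu)}}{p\,\eta_{i(\mu)}}+O(p^{-1/2})=\sum_i\bar m_i\,a^\top E_i\,\mathbb Eu+O(p^{-1/2}).\end{aligned}$$

The second step uses Cauchy–Schwarz and $\|(a^\top z_\mu)(z_\mu^\top u^{(\mu)})\|_2\le C/p$. The third uses $\mathbb E\|u-u^{(\mu)}\|\le Cp^{-1/2}$, which follows from (B.3). Writing $\Lambda(m,s)=\sum_im_iE_i+sE_k$, we have shown that

$$\big\|\mathbb E[Su]-\Lambda(\bar m,s)\,\mathbb Eu\big\|\le Cp^{-1/2}.\tag{B.6}$$

Apply this with $v'=0$ and arbitrary unit $\zeta$. Then $u=G\zeta$ and $U^\top Su=U^\top\zeta$, so in operator norm

$$(U^\top\Lambda(\bar m,s)U)\,(U^\top\mathbb E[G]\,U)=\mathrm{Id}+O(p^{-1/2}).$$

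Hence $U^\top\Lambda(\bar m,s)U$ is invertible, with inverse $U^\top\mathbb E[G]U+O(p^{-1/2})$. Insert this into the definition of $\bar m$. We get $\Psi(\bar m,s)=O(p^{-1/2})$, where

$$\Psi_i(m,s)=\frac1p\Big(m_i\nu_i+m_i\operatorname{Tr}\Big[Q_i\Big(\sum_jm_jQ_j+sQ_k\Big)^{-1}\Big]-n_i\Big).$$

**Step 3: Stability.** We have $\Psi(\mathbf 1,0)=0$ and $\partial_m\Psi(\mathbf 1,0)=J/p$. Let $m(s)$ be the solution from Fact B.1. We must check that $\bar m(s)$ lies in the ball where that fact applies.

At $s=0$, $G$ is positive semidefinite, so $\bar m(0)=e^x$ for a real vector $x$. With $\Phi$ from Lemma A.1,

$$p\,\Psi(e^x,0)=\nabla\Phi(\log\nu+x).$$

The Hessian of $\Phi$ at $\log\nu$ is $J\succeq\gamma p\,\mathrm{Id}$. Since $\Psi$ has bounded second derivatives near $(\mathbf 1,0)$, this Hessian is at least $\frac{\gamma p}2\mathrm{Id}$ on a ball of fixed radius $c$. Convexity then gives

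$$\|\nabla\Phi(\log\nu+x)\|\ge\tfrac{\gamma p}2\min(\|x\|,c).$$

So $\bar m(0)=\mathbf 1+O(p^{-1/2})$.

Next, $\|G(s)-G(0)\|\le C|s|$ gives $\|\bar m(s)-\bar m(0)\|\le C|s|$. For small $s_0$, Fact B.1 therefore gives $\bar m(s)=m(s)+O(p^{-1/2})$. In particular, (B.6) holds with $\Lambda=\Lambda(m(s),s)$.

**Step 4: The limits.** The estimate on $\bar m(0)$ says that $\mathbb E\operatorname{Tr}[E_kG(0)]=n_k-\nu_k+O(\sqrt p)$. With (B.5), this bounds $\tilde e_k$.

Now take $(v',\zeta)=(v,0)$, and define

$$\bar u=v-U(U^\top\Lambda U)^{-1}U^\top\Lambda v,\qquad\bar F(s)=\bar u^\top\Lambda\bar u.$$

On $\Omega$, the vector $u-\bar u$ lies in the range of $U$, and $U^\top Su=U^\top\Lambda\bar u=0$. Hence $F=\bar u^\top Su$ and $\bar F=\bar u^\top\Lambda u$. By (B.6),

$$\mathbb EF(s)=\bar F(s)+O(p^{-1/2}).$$

So the bounds (B.4) hold for $F(s)-\bar F(s)$, uniformly in $|s|\le s_0$. Both functions are holomorphic in $s$. Cauchy's formula and Minkowski's inequality give the same bounds for $F'(0)-\bar F'(0)$.

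At $s=0$ we have $\Lambda=\mathrm{Id}$ and $\bar u=v$, so $\bar F(0)=h/p$. Differentiating $\Psi(m(s),s)=0$ gives $Jm'(0)=(\omega_{ik})_i$. Since $\omega_{ik}=n_k\mathbf 1_{i=k}-J_{ik}$, this means $m_i'(0)=n_k(J^{-1})_{ik}-\mathbf 1_{i=k}$. By stationarity of $\bar u$ and (A.1),

$$\bar F'(0)=\|E_kv\|^2+\sum_im_i'(0)\|E_iv\|^2=n_k\sum_i(J^{-1})_{ki}\|E_iv\|^2=\frac{\nu_kR_k}p.\qquad∎$$

## C Proof of Theorem 3.1

Generic matrices are dense and $f$ is continuous. So $\inf f$ is the infimum of $g$ over generic $A$.

**Part (i).** If all $n_i\ge(1+\tau)p$, apply Theorem 2.2 and Proposition 2.3(b). Otherwise the shift is bounded. Fix $0<\eta<\tau/(2t)$ and put $\eta'=\eta/(t2^{t+3})$.

For an integer $0\le k\le\eta p$, let $n^\pm=n\pm k\mathbf 1$. Fix a sign, a nonempty set $I$, and $j\in\{1,\dots,r\}$. At most $2\eta'p+1$ values of $k$ satisfy $|n^\pm(I)-jp|<\eta'p$. In total this excludes at most $\eta p/2+O(1)$ values. So for large $p$, some $k$ makes both $n^-$ and $n^+$ non-resonant with constant $\eta'$.

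Delete $k$ samples from each task, or add $k$ independent Gaussian samples to each task. Denote the resulting functions by $g^\pm$ and $h^\pm$. Each sample adds a nonnegative term to $f$, so $g^-\le g\le g^+$.

By Proposition 2.3(c) and Theorem 2.2, w.h.p. $|g^\pm-h^\pm|\le\varepsilon p$ for all generic $A$. By Lemma A.4 with $\tau/2$ in place of $\tau$, we have $|h^\pm-h|\le C\eta p$, where $C$ does not depend on $\eta$. Thus w.h.p. $\sup|g-h|\le(C\eta+\varepsilon)p$. Since $\eta$ is arbitrary, (i) follows.

**Part (ii).** Apply (2.4) to generic matrices with $h$ approaching $h^\star$. This gives $\inf f\le h^\star+\varepsilon p$.

Let $A$ be generic with $f(A,B)\le\inf f+2$. By (i), $h(A)\le h^\star+\gamma p$, so $A$ has margin at least $\gamma$. Then (2.4) gives $h(A)\le h^\star+2\varepsilon p+2$, so $A\in\mathcal N$.

By (2.6), $\|u(B)-u(\hat B(A))\|\le C$. By (2.4) and (A.2), $\|E_iu(\hat B(A))\|^2$ lies within a factor $1\pm\varepsilon$ of $\nu_iR_i(A)\ge\tau^3p$. Therefore

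$$\nu_i\big(L_i(BA_i)+\sigma_i^2\big)=\|E_iu(B)\|^2$$

lies within a factor $1\pm(\varepsilon+Cp^{-1/2})$ of $\nu_iR_i(A)$. This proves (3.1) for such pairs.

For an arbitrary pair with $f(A,B)\le\inf f+1$, approximate $A$ by generic matrices while keeping $B$ fixed. The outer terms in (3.1) do not depend on the pair, so the inequalities pass to the limit.

**Part (iii).** We first prove a local estimate near $\mathcal A^\star$, and then locate the minimizers.

*Step 1: A local $C^1$ estimate.* Take $A^\star\in\mathcal A^\star$, normalized to have orthonormal rows. Let the rows of $A^\star_\perp$ complete them to an orthonormal basis of $\mathbb R^t$. Put $A(\Delta)=A^\star+\Delta A^\star_\perp$, where $\Delta$ is an $r\times(t-r)$ matrix.

In this step, bounds on $rp\times rp$ matrices are understood after conjugation by $\mathrm{Id}\otimes\Sigma^{-1/2}$. The $K_i$ are then polynomials in $\Delta$ with bounded coefficients. At $\Delta=0$, both $K$ and $J$ are at least $\gamma p\,\mathrm{Id}$.

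Apply Fact B.1 to (2.1) divided by $p$, with unknowns $\nu_i/\nu_i(A^\star)$ and parameter $\Delta$. It shows that $\nu/p$ is bounded and holomorphic on a complex ball of fixed radius. After shrinking the ball, the same holds for $h/p$ and $R_i$, and $\nu_i\ge\gamma p/2$ for real $\Delta$. Such $A(\Delta)$ have margin at least $\gamma/2$.

Let $\Omega^\star$ be the event of Lemma B.4 for $A^\star$. On it, the truncated data satisfy $\|Z\|\le C_0$ and $\hat\Sigma(A^\star)\succeq cp\,\mathrm{Id}$. By the normal equations, $\Sigma^{1/2}\hat B(A(\Delta))$ extends to a bounded holomorphic function on a ball of fixed radius. It is also Lipschitz under small changes of $Z$. Both properties therefore hold for

$$\phi_0=(g-h)/p,\qquad\phi_i=L_i(\hat B(A)A_i)+\sigma_i^2-R_i(A),\qquad A=A(\Delta).$$

By Cauchy's estimates, these functions have bounded derivatives of every fixed order on a closed real ball $\mathcal O$ of fixed radius $\rho\le1$. By (B.2), this also holds w.h.p. for the original data.

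For the truncated data, Lemma B.4, the $L^2$ bound in Lemma B.5, and Fubini's theorem give

$$\mathbb E\Big[\mathbf 1_{\Omega^\star}\int_{\mathcal O}\phi_j^2\Big]\le C/p\qquad(0\le j\le t).$$

By Markov's inequality and (B.2), w.h.p. the original data satisfy $\|\phi_j\|_{L^2(\mathcal O)}\le Cp^{-1/2}\log p$.

Put $d=r(t-r)+2$. Sobolev embedding and interpolation give, for a large fixed $m$,

$$\|\phi_j\|_{C^1(\mathcal O)}\le C\|\phi_j\|_{H^d(\mathcal O)}\le C_m\|\phi_j\|_{L^2(\mathcal O)}^{1-d/m}\|\phi_j\|_{H^m(\mathcal O)}^{d/m}\le p^{-1/2+\delta/2}.\tag{C.1}$$

Since $\mathcal A^\star$ has at most $1/\gamma$ elements, w.h.p. (C.1) holds around all of them.

*Step 2: Locating the minimizers.* By (C.1), $\inf f\le g(A^\star)\le h^\star+o(p)$. Take any pair with $f(A,B)<h^\star+\gamma\rho^2p/2$. Every generic $A'$ close enough to $A$ satisfies $g(A')<h^\star+\gamma\rho^2p/2$. By (i) and (3.2), $\operatorname{dist}(A',\mathcal A^\star)\le\rho$.

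Let $A'\to A$. By compactness of the Grassmannian, the rows of $A$ lie in an $r$-dimensional subspace within distance $\rho$ of $\mathcal A^\star$. Let $A^\star$ be a nearest element of $\mathcal A^\star$, and let $\theta_l$ be the principal angles between the two subspaces.

The squared distance is $2\sum_l\sin^2\theta_l\le1$, so $\tan^2\theta_l\le2\sin^2\theta_l$. The subspace is therefore the row space of some $A(\Delta)$, where $\Delta$ has singular values $\tan\theta_l$ and

$$\|\Delta\|_F\le\operatorname{dist}(A(\Delta),\mathcal A^\star)\le\rho.$$

In particular, $BA=B'A(\Delta)$ for some $B'$.

It follows that $\inf f$ is the minimum of the continuous function $g$ over finitely many closed balls, so it is attained. Every global minimizer satisfies $\hat B\hat A=\hat B(A(\Delta))A(\Delta)$ for such a $\Delta$, with $g(A(\Delta))\le g(A^\star)$.

Condition (3.2) extends to all $\Delta\in\mathcal O$ by continuity. With (C.1), it gives

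$$\gamma\|\Delta\|_F^2\le\frac{h(A(\Delta))-h(A^\star)}p\le\phi_0(0)-\phi_0(\Delta)\le p^{-1/2+\delta/2}\|\Delta\|_F.$$

So $\|\Delta\|_F\le\gamma^{-1}p^{-1/2+\delta/2}$. Since $R_i$ is Lipschitz on $\mathcal O$, the bound (C.1) for $\phi_i$ yields (3.3). ∎
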